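# Tracking Concept Drift Under Every Notion of Nearness

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the drift model of Crammer, Even-Dar, Mansour and Vaughan, a relation `near` says how the target may move, and an adversary may use any input distribution under which near functions disagree with probability at most $\lambda$. Finite classes can be tracked whatever the relation is. We ask which infinite classes share this property. The answer is given by neither the VC dimension nor the Littlestone dimension, but by a single forbidden pattern, the quadrants of a two-dimensional grid. If a class omits some finite grid of quadrants and its complement, then one algorithm, started at the initial target and never told the relation, has average error $\sqrt\lambda\,\mathrm{polylog}\,T$ over $T$ steps. Otherwise some relation makes every algorithm nearly as bad as a coin once $T\gg1/\lambda$. Thus the parity of any fixed number of coordinate thresholds can always be tracked, while the conjunction of two cannot, and neither can hyperplanes in three dimensions. We conclude by fixing the graph of the relation instead of the class, and determine the worst-case error of each graph up to a universal constant.

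## 1 Introduction

Suppose that a classifier is correct on the day it is deployed. Afterwards the target changes a little at each step, while the inputs may change a great deal. Whether the classifier can be kept accurate depends on what "a little" means. It might refer to the angle between weight vectors, to the number of edits to a rule, or to something the designer does not know.

Crammer, Even-Dar, Mansour and Vaughan [5] proposed a model that leaves this choice open. The target moves along an arbitrary relation `near`. The input distribution can be replaced at every step, provided that it is *$\lambda$-good*, meaning that no two near functions disagree on more than a $\lambda$ fraction of it. For a class of size $N$ they obtain error $O(\sqrt{\lambda\log N})$ under every relation. For thresholds and hyperplanes they study one geometric relation each. They remark that extending their general bounds to finite VC dimension calls for restrictions on `near`, without saying which.

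We ask which classes need no restriction at all, and show that there is exactly one obstruction. If a class contains arbitrarily large grids of quadrants, the target can drift along one axis while the adversary runs a binary search along the other. Our main result is the converse: every other class can be tracked with error $\sqrt\lambda\,\mathrm{polylog}\,T$, by an algorithm that does not know the relation. The idea is that in such a class, the total change of a label along a long path can usually be inferred from its changes on a short list of steps, chosen before the input is drawn.

We then ask the complementary question of which relations work for every class. Here the error is governed by the local packing numbers of the graph of `near`, and the worst class is again made of quadrants. In particular, assuming VC dimension two does not help on any graph.

Our results concern information rather than computation. The algorithms are not efficient, and the constants in the main theorem come from Ramsey's theorem.

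## 2 Related Work

Helmbold and Long [10] studied a drifting target under a fixed input distribution. There, and also when the distribution changes slowly, every class of VC dimension $d$ can be tracked with error $O(\sqrt{\lambda d})$, as shown by Long [15]. Hanneke et al. [9] gave adaptive and efficient algorithms, and Ma et al. [16] recently treated Massart noise. These results use the fact that recent inputs resemble the next one. Our lower bound shows that without it the conclusion fails already for $d=2$.

A second line of work lets an adversary choose input distributions from a given family, with a fixed comparator [17, 8]. Closest to ours are two recent characterizations. Blanchard and Kpotufe [3] describe the learnable pairs of a class and a family. Blanchard, Shetty and Rakhlin [4] show that a family makes every VC class learnable exactly when it is uniformly dominated by one measure. Like our lower bounds, theirs runs a binary search over disjoint regions. These results do not settle our question: the good distributions need not be dominated by any measure, and we must control a target that keeps moving. Targets that walk on a graph have also been studied in a query model by Emamjomeh-Zadeh et al. [6].

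Several of our tools are borrowed. Prediction by rank comes from Littlestone [13], and experts that guess where such a predictor goes wrong come from Ben-David et al. [2]. Lemma 5 is a many-colored form of the argument of Shelah and Hodges that extracts an order from a tree [11, 1]. The balance of scales in Section 6 is analogous to Le Cam's use of local entropy [12]. To our knowledge, the quadrant dimension, the rank on tuples that it controls, and the resulting characterization are new.

## 3 The Model and a New Dimension

Let $\mathcal F$ be a class of functions from $\mathcal X$ to $\{0,1\}$, and let $\lambda\in(0,1]$. We take `near` to be reflexive and symmetric, since closing a relation in this way leaves the good distributions unchanged. A distribution $D$ is $\lambda$-good if $D(f\ne f')\le\lambda$ for all near pairs. We consider only relations that have a good distribution. As in [5], the triangle inequality gives
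$$D(f\neq f')\le m\lambda\quad\text{if $D$ is good and $f,f'$ are joined by at most $m$ near steps.}\tag{1}$$

At each time $t\le T$ the algorithm picks a hypothesis $h_t$, not necessarily in $\mathcal F$. The adversary, knowing the past, picks a good $D_t$ and a target $f_t$, which must be near $f_{t-1}$ when $t>1$. The algorithm then sees $x_t\sim D_t$ and $f_t(x_t)$. Its *error* is $\frac1T\sum_t\Pr(h_t(x_t)\ne f_t(x_t))$. This is the realizable setting of [5] with no shifts.

We tell the algorithm $\lambda$, $T$ and the initial target $f_1$. Some such start is needed to isolate the cost of drift, since otherwise taking `near` to be equality gives fully adversarial online learning. Corollary 9 removes this assumption, and restores shifts, for relations of finite diameter.

We assume that the hypotheses we construct are measurable. This is automatic for discrete distributions, which are all that our lower bounds use. We write $[n]=\{1,\dots,n\}$, use $\oplus$ for addition modulo 2, and take logarithms to base 2.

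**Definition 1** *An **$n$-grid** in $\mathcal F$ consists of points $x_{i,j}$ for $i,j\in[n]$, functions $f_{a,b}\in\mathcal F$ for $0\le a,b\le n$, and a bit $\sigma$, such that*
$$f_{a,b}(x_{i,j})=\sigma\oplus\mathbf 1[i\le a\text{ and }j\le b].$$
*The **quadrant dimension** $Q(\mathcal F)$ is the supremum of the $n$ for which $\mathcal F$ has an $n$-grid.*

**Theorem 2** *Let $\mathcal F$ be any class, let $\lambda\in(0,1]$, and let $T\ge2$.*

*(a) If $Q(\mathcal F)<\infty$, there is a deterministic algorithm whose error under every relation `near` is at most $C\sqrt\lambda\,(\log T)^c$. The constants $C$ and $c$ depend only on $Q(\mathcal F)$.*

*(b) If $Q(\mathcal F)=\infty$, there is a relation `near` under which every algorithm, even a randomized one that knows the relation, has error at least $\frac12-\frac{2}{\lambda T}$.*

To interpret the theorem, let $\lambda\to0$ with $T=\lambda^{-s}$ for any fixed $s>1$. The optimal error under the worst relation tends to $0$ if $Q(\mathcal F)$ is finite, and to $1/2$ otherwise. The factor $\sqrt\lambda$ cannot be improved, even for thresholds [5, Theorem 6].

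A grid contains thresholds, and a shattered set of size $n^2$ supports an $n$-grid. So finite Littlestone dimension implies finite quadrant dimension, which implies finite VC dimension. The next proposition, proved in the appendix, shows that neither implication reverses.

**Proposition 3** *(a) The quadrant dimension is finite for classes of VC dimension one, for functions on the line with at most $k$ label changes, and for hyperplanes through the origin in $\mathbb R^2$.*

*(b) If it is finite for $\mathcal F$ and $\mathcal G$, then it is finite for $\{f\oplus g:f\in\mathcal F,\ g\in\mathcal G\}$.*

*(c) It is infinite for conjunctions of two coordinate thresholds in $\mathbb R^2$, and for hyperplanes through the origin in $\mathbb R^d$ when $d\ge3$.*

For example, parities of $k$ coordinate thresholds in $\mathbb R^k$ have VC dimension at least $k$ and infinite Littlestone dimension, yet they can be tracked under every relation. By contrast, the guarantee for hyperplanes in [5] depends essentially on the choice of `near`.

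We recognize grids by the following observation. Call a table $M:\{0,1\}^2\to\{0,1\}$ *odd* if it has an odd number of ones.

**Lemma 4** *Suppose that $M$ is odd and that functions $f_{a,b}\in\mathcal F$ satisfy $f_{a,b}(x_{i,j})=M(\mathbf 1[i\le a],\mathbf 1[j\le b])$ for all $i,j\in[n]$ and $0\le a,b\le n$. Then $Q(\mathcal F)\ge n$.*

**Proof:** One entry of $M$ differs from the other three. The substitution $i\mapsto n+1-i$, $a\mapsto n-a$ negates $\mathbf 1[i\le a]$, and the same holds in the second coordinate. We may therefore move the exceptional entry to $(1,1)$. ■

## 4 Quadrants Cannot Be Tracked

We begin with the easier direction, which shows where the definition comes from.

**Proof of Theorem 2(b):** Let $k=\lceil1/\lambda\rceil$ and take an $n$-grid with $n=\max(2^T,k)$. Let `near` be the reflexive and symmetric closure of the pairs $(f_{a,0},f_{a',0})$ and $(f_{a,b-1},f_{a,b})$. Let $U_i$ be uniform on $x_{i,1},\dots,x_{i,k}$. Near functions disagree on at most one of these points, so each $U_i$ is good.

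The adversary draws $a$ uniformly from $\{0,\dots,2^T-1\}$. The targets are $f_{0,0},f_{a,0},f_{a,1},\dots,f_{a,k}$, after which the target stays fixed. For the first $k+1$ steps the adversary uses $U_n$, under which every label is $\sigma$.

From then on, a point drawn from $U_i$ has label $\sigma\oplus\mathbf 1[i\le a]$. The adversary chooses $i$ to halve the interval of values of $a$ consistent with the labels so far. Each label is then a fair coin given the current point and the algorithm's history. The error is at least $(T-k-1)/(2T)$, and $k+1\le3/\lambda$. ■

## 5 Tracking Classes Without Quadrants

For intuition, consider thresholds, and record a snapshot $g_0,g_1,\dots,g_r$ of the target every $m$ steps. Suppose that we have confined these thresholds to disjoint intervals. We cannot hope to locate them exactly, but we do not need to. We are unsure of $g_r(x)$ only when $x$ lies in its interval. There we know $g_{r-1}(x)$, which by (1) rarely differs from $g_r(x)$. It is therefore enough to assume that one particular step leaves the label unchanged.

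In general we use a short list of steps in place of one, and a rank in place of the intervals.

### 5.1 Ranks and Short Lists

Both ingredients rest on a lemma about trees, whose proof is in the appendix.

**Lemma 5** *For all $b,z,N$ there is an $H$ with the following property. Take a complete $b$-ary tree of height $H$, with the children of each node numbered by $[b]$. Give each pair of an internal node $v$ and a leaf $\theta$ one of $z$ colors $\chi(v,\theta)$. For each color $\kappa$, fix directions $e_\kappa(1),\dots,e_\kappa(N)\in[b]$. Then there are a color $\kappa$, internal nodes $v_1,\dots,v_N$ and leaves $\theta_1,\dots,\theta_N$ such that*

*(i) $\chi(v_i,\theta_j)=\kappa$ whenever $j\le i$;*

*(ii) $v_j$ and $\theta_j$ lie in the subtree at child $e_\kappa(i)$ of $v_i$ whenever $j>i$.*

Fix a width $w$. We say that vectors $d_1,\dots,d_w\in\{0,1\}^w$ form a *ladder* if $d_s(u)=1$ for $s<u$ and $d_s(u)=0$ for $s>u$. A tuple $g\in\mathcal F^w$ assigns each point a vector $g(x)\in\{0,1\}^w$. For $V\subseteq\mathcal F^w$, let $V[x,p]=\{g\in V:g(x)=p\}$.

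**Definition 6** *A **challenge** is a sequence $(x_s,p_s,q_s)_{s\in[w]}$, with $x_s\in\mathcal X$ and $p_s,q_s\in\{0,1\}^w$, such that the vectors $p_s\oplus q_s$ form a ladder. The empty set has **rank** $-1$, and nonempty sets have rank at least $0$. For $k\ge0$, a set $V\subseteq\mathcal F^w$ has rank at least $k+1$ if, for some challenge, all $2w$ sets $V[x_s,p_s]$ and $V[x_s,q_s]$ have rank at least $k$.*

Rank is monotone under inclusion. Unlike the Littlestone dimension, it does not count every ambiguous label. It counts only ambiguities that can begin at any position of the tuple, depending on the input.

**Lemma 7** *For every $n\ge1$ there are $w$ and $\rho$ such that $Q(\mathcal F)<n$ implies $\operatorname{rank}(\mathcal F^w)\le\rho$.*

**Proof:** By Ramsey's theorem, choose $w$ so that every 64-coloring of the pairs in $[w]$ has a monochromatic set of size $2n+1$. Let $\rho$ be the height given by Lemma 5 for $b=2w$, $z=2^{3w^2}$ and $N=2wn+1$. We show that rank at least $\rho$ yields an $n$-grid.

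Unwinding Definition 6 gives a complete $2w$-ary tree of height $\rho$. Each internal node $v$ carries a challenge $(x_{v,s},p_{v,s},q_{v,s})_s$ and has children named $(s,\mathsf p)$ and $(s,\mathsf q)$. Each leaf carries a tuple $\theta\in\mathcal F^w$. If $\theta$ lies under child $(s,\mathsf p)$ of $v$, then $\theta(x_{v,s})=p_{v,s}$, and likewise for $\mathsf q$.

Apply Lemma 5 with
$$\chi(v,\theta)=\big(p_{v,s},\,q_{v,s},\,\theta(x_{v,s})\big)_{s\in[w]},$$
and with directions that cycle repeatedly through all $2w$ children. Write the resulting color as $(p_s,q_s,\alpha_s)_s$, and put $g^a=\theta_{2wa+1}$ for $0\le a\le n$.

For $i\in[n]$, the $i$th cycle consists of the nodes $v_{2w(i-1)+1},\dots,v_{2wi}$. Let $y_{i,s}$ be the point $x_{v,s}$ at the node $v$ of this cycle whose direction is $(s,\mathsf p)$. Define $y'_{i,s}$ in the same way from $(s,\mathsf q)$. Properties (i) and (ii) give
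$$g^a(y_{i,s})=\begin{cases}p_s&i\le a\\ \alpha_s&i>a,\end{cases}\qquad\qquad g^a(y'_{i,s})=\begin{cases}q_s&i\le a\\ \alpha_s&i>a.\end{cases}\tag{2}$$

This provides one axis of the grid. For the other, color each pair $s<u$ in $[w]$ by the six bits
$$\big(p_s(u),\,q_s(u),\,\alpha_s(u),\,p_u(s),\,q_u(s),\,\alpha_u(s)\big).$$
Take a monochromatic set $u_0<s_1<u_1<\dots<s_n<u_n$, and call its color $(p^+,q^+,\alpha^+,p^-,q^-,\alpha^-)$. The ladder condition says that $p^+\ne q^+$ and $p^-=q^-$. Hence one of $p^+\oplus p^-$ and $q^+\oplus q^-$ differs from $\alpha^+\oplus\alpha^-$. By the symmetry of (2), assume that it is the first.

Let $f_{a,b}$ be coordinate $u_b$ of $g^a$, and let $x_{i,j}=y_{i,s_j}$. Since $s_j<u_b$ exactly when $j\le b$, the values $f_{a,b}(x_{i,j})$ follow the table
$$M(1,1)=p^+,\quad M(1,0)=p^-,\quad M(0,1)=\alpha^+,\quad M(0,0)=\alpha^-.$$
This table is odd, so Lemma 4 applies. ■

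Our predictor will pay for every tuple of snapshots that it monitors, so it cannot monitor them all. The next lemma shows that a nearly linear number suffices.

Let $R=2^\ell$ with $\ell\ge1$. The *dyadic intervals* are the intervals $[i2^j,(i+1)2^j]\subseteq[0,R]$ with integers $i,j\ge0$. A *chain* is a tuple listing, in any order, the midpoints of $w$ distinct nested dyadic intervals of length at least 2. Each unit interval lies in $\ell$ such intervals, so there are at most $R\ell^w$ chains. A set of binary vectors *has a ladder on* a chain $A$ if the restrictions to $A$ of some $w$ of its members form a ladder.

**Lemma 8** *For every $w$ there is an $H$ such that the following holds. Let $0\le r<R$, and suppose that $\Delta\subseteq\{0,1\}^{\{0,\dots,r\}}$ has no ladder on any chain contained in $\{0,\dots,r\}$. Then there is a list $L\subseteq[r]$ with $|L|\le2(\ell+1)^H$ such that every $d\in\Delta$ with $d(0)\ne d(r)$ has $d(j-1)\ne d(j)$ for some $j\in L$.*

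**Proof:** Let $H$ be given by Lemma 5 for $b=z=2$ and $N=w$. Split $[0,r]$ into at most $\ell$ dyadic intervals. A vector with $d(0)\ne d(r)$ takes different values at the ends of one of them. Fix such an interval $J$ and a bit $\beta$, and consider the vectors in $\Delta$ that equal $\beta$ at the left end of $J$ and $1-\beta$ at the right end.

Run a binary search in $J$ for each of these vectors, moving right if its value at the midpoint is $\beta$ and left otherwise. The search ends at an interval $[j-1,j]$ with $d(j-1)\ne d(j)$, and we put $j$ in $L$. The search paths form a tree $S$ of depth at most $\ell$. It suffices to show that $S$ has at most $(\ell+1)^{H-1}$ leaves.

An *embedded tree* of height 0 is a leaf. One of height $k+1$ is a node with two children, together with an embedded tree of height $k$ in the subtree at each child. A tree of depth at most $\ell$ with no embedded tree of height $H$ has at most $(\ell+1)^{H-1}$ leaves. Indeed, this is clear if $\ell=0$ or $H=1$. Otherwise at most one subtree of the root contains an embedded tree of height $H-1$, and induction gives $\ell^{H-1}+\ell^{H-2}\le(\ell+1)^{H-1}$.

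Suppose, then, that $S$ contains an embedded tree of height $H$. For each of its leaves $\theta$, pick a vector $d_\theta$ whose search ends there. Apply Lemma 5 with $\chi(v,\theta)=d_\theta(\operatorname{mid}v)$. For color $\kappa$, always use the direction taken by vectors whose value at the midpoint is $1-\kappa$. We obtain nested intervals $v_1,\dots,v_w$ with
$$d_{\theta_s}(\operatorname{mid}v_u)=\begin{cases}\kappa&s\le u\\1-\kappa&s>u.\end{cases}$$
If $\kappa=1$, this is a ladder on a chain. If $\kappa=0$, it becomes one when both orders are reversed. Either case contradicts the hypothesis. ■

### 5.2 The Algorithm

We first build a predictor that receives occasional hints about past targets, and then guess the hints.

**Proof of Theorem 2(a):** Take $w,\rho$ from Lemma 7 with $n=Q(\mathcal F)+1$, and $H$ from Lemma 8. Let $m=\lceil\lambda^{-1/2}\rceil$. If $T\le m$, always predicting with $f_1$ has error at most $m\lambda\le2\sqrt\lambda$ by (1).

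Assume that $T>m$, and let $R=2^\ell$ satisfy $T/m\le R<2T/m$. The *snapshots* are $g_j=f_{jm+1}$. At time $t$, the latest has index $r=\lfloor(t-1)/m\rfloor<R$.

*The predictor.* For each chain $A$ we maintain a nonempty set $V_A\subseteq\mathcal F^w$, initially all of $\mathcal F^w$. At time $t$, call $p\in\{0,1\}^{\{0,\dots,r\}}$ *plausible at $x$* if
$$\operatorname{rank}\big(V_A[x,p|_A]\big)=\operatorname{rank}(V_A)\quad\text{for every chain $A$ contained in }\{0,\dots,r\}.$$
Let $\Delta_t$ be the set of all $p\oplus q$ such that $p$ and $q$ are plausible at a common point.

The set $\Delta_t$ has no ladder on any such chain $A$. A ladder would give a challenge all of whose outcomes preserve the rank of $V_A$. That rank is finite and nonnegative, so this contradicts Definition 6. Lemma 8 therefore supplies a list $L_t$, which we select by a fixed rule.

On input $x$, the predictor looks for a vector $p$ that is plausible at $x$ and satisfies
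$$p(0)=f_1(x),\qquad p(j-1)=p(j)\ \text{ for all }j\in L_t.\tag{3}$$
It outputs $p(r)$, or 0 if there is no such vector. The choice of $p$ does not matter. If $p$ and $q$ both qualify, then $p\oplus q\in\Delta_t$ vanishes at 0 and does not change on any step in $L_t$, so it vanishes at $r$.

*The hints.* Let $p_t=(g_0(x_t),\dots,g_r(x_t))$ be the true vector. If $p_t$ is not plausible at $x_t$, then after predicting, the predictor is told a chain $A$ that witnesses this, together with $p_t|_A$. It replaces $V_A$ by $V_A[x_t,p_t|_A]$.

Each hint lowers the rank of one set $V_A$. No set becomes empty, since $V_A$ is updated only after the snapshots indexed by $A$ exist, and it always retains their tuple. There are thus at most $B=\rho R\ell^w$ hints.

*Mistakes with hints.* If $p_t$ is plausible at $x_t$ and satisfies (3) there, the prediction is $g_r(x_t)$. So a mistake at time $t$ requires one of the following:

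- a hint is given at time $t$;
- $g_{j-1}(x_t)\ne g_j(x_t)$ for some $j\in L_t$;
- $g_r(x_t)\ne f_t(x_t)$.

The list $L_t$, the snapshots $g_0,\dots,g_r$ and the target $f_t$ are all determined before $x_t$ is drawn. By (1), each of these $|L_t|+1$ disagreements has conditional probability at most $m\lambda$. The expected number of mistakes is therefore at most
$$B+\big(2(\ell+1)^H+1\big)m\lambda T.\tag{4}$$

*Removing the hints.* Create one expert for each sequence of at most $B$ hints, where a hint specifies a time, a chain and $w$ bits. The expert runs the predictor on the observed inputs with those hints. If one of its sets $V_A$ becomes empty, it predicts 0 from then on. The number $E$ of experts satisfies
$$\log E\le B\log\big(1+2^wTR\ell^w\big).$$
On every run, some expert makes exactly the predictions of the correctly hinted predictor.

We combine the experts by Weighted Majority [14]. On every sequence it makes at most $3(M^*+\log E)$ mistakes, where $M^*$ is the number made by the best expert. The expectation of $M^*$ is at most (4). Since $m\lambda\le2\sqrt\lambda$, $R\le2T\sqrt\lambda$ and $\ell\le\log(2T)$, the expected number of mistakes is $O\big(T\sqrt\lambda\,(\log T)^{\max(H,\,w+1)}\big)$. No part of the algorithm refers to `near`. ■

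### 5.3 Unknown Initial Targets and Shifts

The relations for thresholds and hyperplanes in [5] both have finite diameter. For any such relation we can return to the original model, in which $f_1$ is unknown and the target may make $K$ arbitrary shifts. The logarithmic dependence on $T$ then disappears as well.

**Corollary 9** *Suppose that $Q(\mathcal F)<\infty$ and that any two functions are joined by at most $\Gamma\ge1$ near steps. There is an algorithm, given only $\mathcal F$, $\lambda$ and $\Gamma$, whose error with at most $K$ shifts is at most*
$$4C\sqrt\lambda\,(\log2\Gamma)^c+K\Gamma/T\qquad\text{for all }T\ge\Gamma.$$

**Proof:** Fix $f_*\in\mathcal F$ and cut time into at most $2T/\Gamma$ epochs of length at most $\Gamma$. In each epoch, pretend that the target started at $f_*$ and walked to its actual first value during $\Gamma$ earlier steps that produced no examples. Run the algorithm above with horizon $2\Gamma$. Its proof is unchanged when some steps have no example, so without shifts it makes at most $2\Gamma C\sqrt\lambda(\log2\Gamma)^c$ mistakes in expectation.

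The same bound covers the mistakes before the first shift inside the epoch, by comparison with an adversary that freezes the target instead of shifting it. Each shift accounts for at most $\Gamma$ further mistakes. ■

For relations of unbounded diameter, we do not know whether the factor $(\log T)^c$ in Theorem 2(a) can be removed.

## 6 Relations That Work for Every Class

We now exchange the roles of the class and the relation. Let $G$ be a connected graph, possibly infinite. A class with a relation *has graph $G$* if its functions are the vertices of $G$, and distinct functions are near exactly when they are adjacent. The algorithm is given the relation and $f_1$.

Let $P(m)$ be the supremum of the sizes of vertex sets that lie in a ball of radius $5m$ and have all pairwise distances greater than $2m$. Define
$$m^*=\min\{m\ge1:\ \log P(m)\le\lambda m^2\ \text{ or }\ \lambda m\ge1\}.$$

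**Theorem 10** *(a) Every class with graph $G$ can be tracked with error at most $12\lambda m^*$, for every $T$.*

*(b) If $m^*\ge2$, there is a class with graph $G$ and VC dimension at most 2 on which every algorithm has error at least $\lambda m^*/352$, for every $T\ge11m^*$.*

If $P(m)\le2^d$ for all $m$, with $d\ge1$, the error is $O(\sqrt{\lambda d})$. This covers the rates in [5] for finite classes and for thresholds. Bounded degree, however, is not enough. The 3-regular tree has $P(m)\ge2^{3m}$, so its error stays above a constant as $\lambda\to0$.

**Proof:** For (a), put $m=m^*$. We may assume that $\lambda m<1$, so $\log P(m)\le\lambda m^2$. Fix a maximal set $Z$ of vertices with pairwise distances greater than $2m$, and round each snapshot $f_{jm+1}$ to some $z_j\in Z$ within distance $2m$.

The vertex $z_0$ is known, and $z_{j+1}$ is within $5m$ of $z_j$, so there are at most $P(m)^{T/m}$ possible sequences. Make each an expert that predicts with $z_j$ during the $j$th block of $m$ steps. The correct $z_j$ is determined before the inputs of its block are drawn, and it stays within $3m$ of the target. By (1), Weighted Majority has error at most $3(3m\lambda+\log P(m)/m)\le12\lambda m$.

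For (b), put $m=m^*-1$ and $\mu=\lambda m^2$. Then $\lambda m<1$ and $P(m)>2^\mu$. Let $k=\max(1,\lfloor\mu\rfloor)$. There are vertices $v_0,\dots,v_{2^k-1}$, pairwise more than $2m$ apart, within distance $5m$ of some vertex $v$.

The domain consists of the grid $[2^k]\times[m]$, a neutral point that every function labels 0, and one private point for each vertex, which only that vertex labels 1. A vertex at distance $\delta\le m$ from $v_a$ labels the grid by $\mathbf 1[i\le a\text{ and }j\le m-\delta]$. All other vertices label the grid 0.

The private points make the functions distinct and belong to no shattered pair. Among any three grid points, one lies in every quadrant containing the other two. The VC dimension is therefore at most 2.

Let $U_i$ put mass $\lambda$ on each point of $\{i\}\times[m]$ and the rest on the neutral point. Adjacent vertices disagree on at most one point of $\{i\}\times[m]$, so $U_i$ is good. The point mass on the neutral point is also good.

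The adversary starts at $v$ and plays phases of $11m$ steps. In each phase it draws a fresh uniform $a$, and spends $5m$ steps moving to $v_a$, $m$ steps staying there, and $5m$ steps returning. During the stay it runs a binary search for $a$, using $U_i$ for the current query $i$ until a grid point is drawn. At all other times, including after all $k$ queries are answered, it shows the neutral point.

Each grid point drawn has a label that is a fair coin given the algorithm's information. Their number is distributed as $\min(k,Y)$, where $Y$ is binomial with mean $\mu$. Since $\min(k,y)\ge y-y^2/(4k)$ and $k\ge\max(1,\mu/2)$,
$$\mathrm E[\min(k,Y)]\ge\mu-\frac{\mu+\mu^2}{4k}\ge\frac\mu4.$$
Each phase thus forces at least $\mu/8$ mistakes in expectation. There are at least $T/(22m)$ complete phases, so the error is at least $\lambda m/176\ge\lambda m^*/352$. ■

## A Additional Proofs

### A.1 Proof of Proposition 3

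(a) In an $n$-grid, the $n^2$ functions $f_{a,b}$ with $a,b\ge1$ are distinguished by the at most $2n$ points $x_{i,1}$ and $x_{1,j}$. For VC dimension one, Sauer's lemma then gives $n^2\le2n+1$.

Likewise, the $n^2$ points are distinguished by the at most $2n$ functions $f_{a,n}$ and $f_{n,b}$ with $a,b\ge1$. If each function has at most $k$ label changes on the line, these functions cut the line into at most $2nk+1$ intervals, so $n^2\le2nk+1$. Hyperplanes through the origin in $\mathbb R^2$ cut the plane into $O(n)$ cells, which bounds $n$ in the same way.

(b) Let $n$ exceed both $Q(\mathcal F)$ and $Q(\mathcal G)$. The product Ramsey theorem [7] gives an $N$ such that every 256-coloring of $\binom{[N]}2\times\binom{[N]}2$ is constant on $\binom I2\times\binom J2$ for some $I,J$ of size $2n+1$.

Suppose that the functions $f_{a,b}\oplus g_{a,b}$ form an $N$-grid. Color a pair of pairs by the eight values $f_{a,b}(x_{i,j})$ and $g_{a,b}(x_{i,j})$, where $(a,i)$ runs over the increasing and decreasing orderings of the first pair, and $(b,j)$ over those of the second. Within the resulting $I$ and $J$, use the elements alternately as function indices and point indices, beginning with a function index.

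On this subgrid, the values of $f$ follow one table and the values of $g$ follow another, in the sense of Lemma 4. The sum of the two tables is odd, so one of them is odd. This contradicts the choice of $n$.

(c) For conjunctions, take $x_{i,j}=(i,j)$ and the functions $\mathbf 1[x_1\le a]\cdot\mathbf 1[x_2\le b]$. For hyperplanes, take $x_{i,j}=(3^i,3^j,1)$ and $u_{a,b}=(-3^{-a},-3^{-b},5/2)$. Then
$$u_{a,b}\cdot x_{i,j}=\tfrac52-3^{i-a}-3^{j-b},$$
which is positive if $i\le a$ and $j\le b$, and negative otherwise. Normalizing the vectors and padding them with zeros changes no signs. ■

### A.2 Proof of Lemma 5

Define embedded trees as in the proof of Lemma 8, with $b$ children in place of two. An embedded tree contains embedded trees of every smaller height.

Suppose that the internal nodes of an embedded tree of height $H$ are given $z$ colors. Let $H_\kappa$ be the largest height of an embedded tree within it whose internal nodes all have color $\kappa$. We claim that $\sum_\kappa H_\kappa\ge H$. This is trivial for $H=0$. Otherwise, let the root have color $\kappa_0$, and choose the child whose subtree has the smallest value of $H_{\kappa_0}$. Passing from this subtree to the whole tree raises $H_{\kappa_0}$ by at least one and lowers no other $H_\kappa$. The claim follows by induction. In particular, some monochromatic embedded tree has height at least $H/z$.

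Now take $H=(2z)^{zN}$, and let $S_1$ be the whole tree. At stage $i$, pick any leaf $\theta_i$ of $S_i$ and color the internal nodes of $S_i$ by $\chi(\cdot,\theta_i)$. Pass to a monochromatic embedded tree with at least a $1/z$ fraction of the height, and call its color $\kappa_i$ and its root $v_i$. If this is the $k$th stage with color $\kappa_i$, let $S_{i+1}$ be the part of this embedded tree under child $e_{\kappa_i}(k)$ of $v_i$.

By induction $S_i$ has height at least $(2z)^{zN-i+1}$. We can therefore continue until some color $\kappa$ has occurred $N$ times, which takes at most $zN$ stages. Keep only the stages with that color, and renumber them.

If $j\le i$, then $v_i$ is an internal node of the monochromatic tree from stage $j$, which gives (i). If $j>i$, then $v_j$ and $\theta_j$ lie in the part retained at stage $i$, which gives (ii). ■
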